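# Local tests for global near-optimality in $k$-order coverage control with large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms for $k$-order coverage lead $n$ agents to a centroidal configuration, which can be arbitrarily far from optimal. Two local tests are shown to certify a cost within a factor $1+\varepsilon$ of the global minimum. Both apply to a convex polygon with a positive $C^2$ density, once $k$ and $n/k$ exceed a constant. The first needs no stability assumption: a centroidal configuration with distinct positions passes if a mean inverse distance between neighbors is bounded. The second asks that no group of nearby agents can lower the cost by displacements of order $1/k$ times the local service radius. It yields a perturbed centroid algorithm that almost surely reaches a near-optimal cost from every initial configuration. On a flat torus, an example with agents on parallel lines shows that ordinary local minimality is not enough.

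## I. Introduction

This paper studies the quality of the deployments produced by $k$-order coverage control. A network of $n$ mobile agents is placed in a planar domain, each event is handled by the $k$ agents nearest to it, and the cost is the mean squared distance from an event to those agents. The model describes localization from several measurements, emergency response by several vehicles, and redundant sensing. Each agent is responsible for a region called its dominant cell, and the standard controllers steer it to the centroid of that cell.

These controllers aim at an optimal deployment but guarantee only a centroidal one. The gap can be arbitrarily large. Cut a uniformly weighted unit square into $n/k$ equal parallel strips and place $k$ agents at the center of each. This configuration is centroidal and costs more than $1/12$, while the optimum is of order $k/n$. Since agents see only their neighbors, it is not clear that the network can recognize a good equilibrium. We give two ways of doing so when $k$ is large.

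*Literature review:* Centroid-based coverage control was introduced in [2] and made self-triggered in [3]. The $k$-order problem was formulated in [4]. Tabatabai, Ajina and Nowzari [1] gave a self-triggered algorithm for it, which is our starting point. These works establish convergence to centroidal configurations and do not compare the resulting cost with the optimum.

For $k=1$, global results are available on the line [5], [6], and a randomized initial placement is within a factor $O(\log n)$ of optimal [7]. Local search gives approximation schemes for first-order clustering when several centers can be relocated over arbitrary distances [8], [9]. Centralized constant-factor algorithms for fault-tolerant clustering appear in [10]. The point density $\sqrt\phi$ found below is classical for first-order global minimizers [11], and was derived heuristically for rank-weighted costs in [12].

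Closest in spirit is the work of Boufadène and Vialard [13] on the Coulomb discrepancy, a quadratic energy on measures. They show that its critical points agree with the target away from singular sets, and they exclude local minima by diffusing the measure. Stability and dimension of the support are related for pair energies in [14]. Both ideas have counterparts here, although the coverage cost is not a pair energy and the number of agents is finite.

*Statement of contributions:* The main contribution is a pair of local conditions that imply global near-optimality for the cost used in [1], when $k$ and $n/k$ are large. The first (Theorem IV.1) applies to centroidal configurations whether or not they are stable. It shows that a suboptimal one must be crowded somewhere, as happens when agents gather at points or along curves. The second (Theorem IV.2) shows that a configuration exceeding the optimum by a factor $1+\varepsilon$ can be improved by local displacements of relative size $O_\varepsilon(1/k)$. For comparison, evenly spread agents have relative spacing $1/\sqrt k$. Adding random displacements of this size to a descent method gives a global guarantee (Corollary IV.3). The thresholds on $k$ and $n/k$ come from a compactness argument and are not explicit.

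*Organization:* Section II collects notation and tools. Section III states the problem. Section IV presents the tests and the algorithm. Section V bounds the geometry of dominant cells, and Section VI proves near-optimality. Section VII gives the example, and Section VIII concludes.

## II. Preliminaries

### A. Basic geometric notions

We write $|\cdot|$ for the Euclidean norm and for area, $B(p,t)$ for the open disc, $B_t=B(0,t)$, and $t_+=\max(t,0)$. The mean of a function $u$ over a set $Q$ is $u_Q$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the domain, the density, and the number $A$ in Theorem IV.1. The notation $a\asymp b$ means $cb\le a\le Cb$.

### B. Tools from analysis

**(F1)** A planar Radon measure with $\iint|p-p'|^{-1}d\mu\,d\mu$ locally finite vanishes on every curve of finite length [15, Thm. 8.7].

**(F2)** Let $E\subset\mathbb R^2$ and let $\tau$ be a unit vector. Outside countably many Lipschitz graphs, every $p\in E$ is a limit of points $p_m\in E\setminus\{p\}$ with $(p_m-p)/|p_m-p|$ tending to $\tau$ or to $-\tau$ [15, Lemma 15.13].

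**(F3)** (Bogovskii) If $Q$ is a convex polygon and $h\in L^4(Q)$ has mean zero, then $h=\operatorname{div}V$ for some $V\in W^{1,4}_0(Q)$ with $\|DV\|_4\le C\|h\|_4$. The constant depends only on the shape of $Q$ [16, Thm. III.3.1].

## III. Problem statement

### A. $k$-order Voronoi partitions

Let $S$ be a compact convex polygon and $\phi$ a positive $C^2$ function on $S$. A configuration is $P=(p_1,\dots,p_n)\in S^n$, where $n\ge2k$. For $q\in S$ put $x_i=q-p_i$. Let $d_j(q)$ be the $j$th smallest of the distances $|x_i|$. It is a $1$-Lipschitz function of $q$. Let $I(q)$ be the set of the $k$ nearest agents, with ties broken by index.

The *dominant cell* of agent $i$ is $W_i=\{q\in S: i\in I(q)\}$, so that $\sum_i\mathbf 1_{W_i}=k$. It is star-shaped about $p_i$, because an agent that outranks $i$ at one point of a ray from $p_i$ also does so farther along the ray. Define the mass, the cell radius and the *local scale* by
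$$M_i=\int_{W_i}\phi,\qquad R_i=\sup_{W_i}|x_i|,\qquad \ell(q)=d_{2k}(q).$$
The configuration is *centroidal* if
$$\int_{W_i}x_i\,\phi\,dq=0\quad\text{for all }i.\tag{1}$$

If $p_i\ne p_j$, the sets $W_i\setminus W_j$ and $W_j\setminus W_i$ lie on opposite sides of the bisector $L_{ij}$. Subtracting the components of (1) along $p_i-p_j$ therefore gives
$$\int_{W_i\triangle W_j}\operatorname{dist}(q,L_{ij})\,\phi\,dq=\tfrac12|p_i-p_j|\,(M_i+M_j).\tag{2}$$

### B. Objective for higher-order coverage

As in [1], [4], the cost is
$$\mathcal H(P)=\int_Sf\phi\,dq,\qquad f=\frac1k\sum_{j\le k}d_j^2.$$
Let $\mathcal H^*$ be its minimum over $S^n$, and put $Z=\int_S\sqrt\phi$.

**Lemma III.1.** $\mathcal H^*\ge(1-C\sqrt{k/n})\,kZ^2/(2\pi n)$.

*Proof.* Let $\lambda=kZ/(\pi n)$ and $t=\lambda/\sqrt\phi$. Pointwise, $kf\ge kt-\sum_i(t-|x_i|^2)_+$. Also $\int(t-|x_i|^2)_+\phi\le(1+C\sqrt\lambda)\pi\lambda^2/2$ for each $i$. Integrating against $\phi$ gives the claim. ∎

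**Problem III.2.** Find conditions, checkable from the positions of nearby agents, that guarantee $\mathcal H(P)<(1+\varepsilon)\mathcal H^*$. Find a strategy of local moves that reaches such a cost from every initial configuration.

## IV. Local tests for higher-order coverage optimization

### A. Crowding test

For a configuration with distinct positions, let $\mathcal N_i=\{j:|p_j-p_i|\le R_i\}$. The *crowding index* at resolution $1/N$ is
$$\mathcal E_N(P)=\max_i\ \frac1{k^2}\sum_{j,l\in\mathcal N_i}\frac{R_i}{|p_j-p_l|+R_i/N}.$$

**Theorem IV.1.** For all $\varepsilon>0$ and $A\ge1$ there is $N=N(\varepsilon,A,S,\phi)$ with the following property. If $k\ge N$, $n\ge Nk$, and $P$ is centroidal with distinct positions and $\mathcal E_N(P)\le A$, then $\mathcal H(P)<(1+\varepsilon)\mathcal H^*$.

For $N\le k$, the index is bounded independently of $N$ if the agents of each $\mathcal N_i$ are a fixed multiple of $R_i/\sqrt k$ apart. More generally, it is bounded if for some $\alpha>1$ every disc of radius $\lambda R_i$, with $1/N\le\lambda\le1$, contains $O(k\lambda^\alpha)$ of them. Section VII examines $\alpha=1$.

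### B. Displacement test

Call $P$ *$N$-stable* if, for every $z\in S$, the agents in $B(z,N\ell(z))$ cannot lower $\mathcal H$ by moving simultaneously within $S$, each by less than $N\ell(z)/k$. Every global minimizer is $N$-stable.

**Theorem IV.2.** For every $\varepsilon>0$ there is $N=N(\varepsilon,S,\phi)$ with the following property. If $k\ge N$, $n\ge Nk$, and $P$ is $N$-stable, then $\mathcal H(P)<(1+\varepsilon)\mathcal H^*$.

### C. The perturbed centroid algorithm

The displacement test can be carried out by random trials.

> **Algorithm 1: one trial**
> 1. Draw $z\in S$ with density proportional to $\phi$.
> 2. Each agent in $B(z,N\ell(z))$ independently draws a displacement, uniform in the disc of radius $N\ell(z)/k$, and projects its proposed position onto $S$.
> 3. These agents request the positions that determine their current and proposed cells, and evaluate the change in $\mathcal H$.
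> 4. If the change is negative, all of them move. Otherwise none does.

**Corollary IV.3.** Let $\varepsilon,N,k,n$ be as in Theorem IV.2. Suppose trials are repeated indefinitely with fresh randomness, and that between trials the agents follow any law that does not increase $\mathcal H$. From every initial configuration, the cost almost surely falls below $(1+\varepsilon)\mathcal H^*$ and stays there. The expected number of trials needed is finite.

One admissible law is that of [1], with stored positions refreshed after each accepted trial.

*Proof.* If $\mathcal H(P)\ge(1+\varepsilon)\mathcal H^*$, then $P$ is not $N$-stable. The functions $\mathcal H$ and $\ell$ are continuous, and the inequalities defining an improving move are strict. So there is $\kappa>0$ such that a trial from any configuration near $P$ lowers the cost by $\kappa$ with probability at least $\kappa$. By compactness, one $\kappa$ serves for all such $P$. The expected number of trials is at most the initial cost divided by $\kappa^2$. ∎

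## V. Geometry of dominant cells

In this section $P$ satisfies the hypotheses of either theorem, with $N\ge2A$. For Theorem IV.2 take $A=1$.

**Lemma V.1.** The configuration is centroidal, and for all $i$,
$$R_i^2\le C|W_i|,\qquad R_i\le C\ell(p_i).\tag{3}$$
If the closed disc of radius $R_i$ about $p_i$ lies in the interior of $S$, then also $\ell(p_i)\le2R_i$.

*Proof.* Consider first the crowding test. If $d_k(p_i)=\lambda R_i$ with $\lambda\le1$, the $k$ agents nearest to $p_i$ give $A\ge1/(2\lambda+1/N)$. Hence $d_k(p_i)\ge R_i/(4A)$. Since $W_i\supset S\cap B(p_i,d_k(p_i)/2)$, both bounds in (3) follow.

Now let $P$ be $N$-stable. Each agent lies in $B(z,N\ell(z))$ for some $z$ at or near its position, so no agent can lower the cost by a small move. This includes moves out of $S$, since projecting onto $S$ shortens distances to its points. Holding the assignment fixed gives (1), for every measurable way of breaking ties. If $p_i=p_j$, any measurable part of $W_i\setminus W_j$ can be handed to $j$, so $x_i\phi$ integrates to zero over it. Thus coincident agents have the same cell up to a null set.

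Across each edge of $\partial W_i\cap\operatorname{int}S$, agent $i$ is replaced by some $j$ with $p_j\neq p_i$, and the edge lies on $L_{ij}$. Move $p_i$ by $te$, where $|e|=1$. With the assignment fixed, $k\mathcal H$ rises by $M_it^2$. Reassigning the sliver between the old and new bisectors saves
$$t^2\int_{\rm edge}\frac{(x_i\cdot e)^2}{|p_i-p_j|}\,\phi\,dl+o(t^2)$$
on each edge. Sum over two orthogonal directions and use $|p_i-p_j|\le2|x_i|$ to get
$$\int_{\partial W_i\cap\operatorname{int}S}|x_i|\,dl\le C|W_i|.$$
Choose $q_0\in W_i$ with $|q_0-p_i|\ge R_i/2$, and $o\in S$ at distance at least $c$ from the line through $p_i$ and $q_0$. The triangle $p_iq_0o$ contains a sector centered at $p_i$, of radius $cR_i$ and angle at least $c$, with one side in $W_i$. Almost every circular arc of the sector either lies in $W_i$ or meets $\partial W_i\cap\operatorname{int}S$. Integrating over the arcs gives $R_i^2\le C|W_i|$.

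Next let $G$ consist of $2k$ agents, including $i$, within $t=\ell(p_i)$ of $p_i$. Let $h\in G$ have the largest cell radius $R$. For $j\in G$, split $W_h\setminus W_j$ at distance $\sqrt{tR}$ from the bisector. Then (2) gives $|W_h\setminus W_j|\le Ct^{1/2}R^{3/2}$. Every point of $W_h$ is missed by at least $k$ of these cells. So $cR^2\le|W_h|\le Ct^{1/2}R^{3/2}$, and $R\le Ct$.

For the last claim, under either test, take a generic vector $x$ with $|x|$ slightly above $R_i$. Neither of the points $p_i\pm x$ is served by an agent located at $p_i$. The two closed discs of radius $|x|$ about them meet only at $p_i$, so together they contain at least $2k$ agents. Hence $\ell(p_i)\le2|x|$. ∎

In particular $\ell>0$: if $2k$ agents coincided, they would serve a neighborhood of their position while having $R_i=0$.

The next lemma shows that the local scale grows sublinearly, up to the boundary of $S$. Its proof uses a dilation identity of Pohozaev type.

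**Lemma V.2.** There is $\theta\in(0,1)$, depending only on $S,\phi,A$, such that for all $y,z\in S$,
$$\ell(y)\le C\,\ell(z)^\theta\,(\ell(z)+|y-z|)^{1-\theta}.\tag{4}$$

*Proof.* Put $z=0$ and $l=\ell(0)$. We first find a constant $\delta>0$ such that
$$d_k(q)\le(1-\delta)|q|\quad\text{on } O=\{q\in S:|q|\ge l/\delta\}.\tag{5}$$
Scale so that $|q|=1$, and let $i\in I(q/2)$. Then $|p_i-q/2|\le\frac12+\delta$. Also $\frac12-|p_i|\le R_i\le C(\delta+|p_i|)$, so $|p_i|\ge c$ for small $\delta$. Therefore
$$|p_i-q|^2=2|p_i-q/2|^2+\tfrac12-|p_i|^2\le(1-\delta)^2$$
when $\delta$ is small enough. This holds for $k$ agents, which proves (5).

Let $g_i=|q|^2-|x_i|^2$ and $\alpha_i=|p_i|^2$. Then $q\cdot\nabla g_i=g_i+\alpha_i$ and $g_i-\alpha_i=2x_i\cdot p_i$. For $0<\eta<1$ and $K=\delta^{-1/2}\max|\nabla\log\phi|$, define
$$\gamma(s)=s^{\eta-2}e^{-K\sqrt s}\ \ (s\ge l^2),\qquad\gamma(s)=\gamma(l^2)\ \ (s<l^2).$$
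The function $\Xi(q)=\sum_{i\in I(q)}\int_{g_i}^{|q|^2}\gamma\,ds$ is Lipschitz and nonnegative. Since $S$ is convex and contains $0$, we have $\int_S\operatorname{div}(q\,\Xi\phi)\ge0$. Expand this, and subtract the terms $\int_{W_i}(g_i-\alpha_i)\gamma(\alpha_i)\phi$, which vanish by (1). As $\gamma$ is nonincreasing, the result is
$$\begin{aligned}&\frac1k\sum_i\int_{W_i}|g_i-\alpha_i|\,|\gamma(g_i)-\gamma(\alpha_i)|\,\phi\,dq\\&\quad\le\frac1k\sum_i\int_{W_i}\phi\int_{g_i}^{|q|^2}\big[(4+q\cdot\nabla\log\phi)\gamma+2s\gamma'\big]ds\,dq.\end{aligned}\tag{6}$$

Put $J=\int_Of|q|^{2\eta-4}dq$. The constants in the next two paragraphs do not depend on $\eta$.

On $W_i\cap O$, (5) gives $\delta|q|^2\le g_i\le|q|^2$ and $\delta^2|q|^2\le\alpha_i\le4|q|^2$. There the bracket in (6) is at most $2\eta\gamma$, by the choice of $K$. Outside $O$ it is at most $Cl^{2\eta-4}$, and $f\le Cl^2$. So the right side of (6) is at most $C\eta J+Cl^{2\eta}$.

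If $W_i\subset O$, its integrand on the left is at least $c|p_i|^{2\eta-4}(x_i\cdot p_i/|p_i|)^2$. By (3), $\int_{W_i}(x_i\cdot e)^2\ge c\int_{W_i}|x_i|^2$ for every unit vector $e$. All other cells lie in $B_{Cl}$ and contribute at most $Cl^{2\eta}$ to $J$. So the left side of (6) is at least $cJ-Cl^{2\eta}$.

Fixing $\eta$ small, we obtain $J\le Cl^{2\eta}$. Now fewer than $2k$ agents lie in $B(y,\ell(y))$. Among the pairs $(q,i)$ with $q\in S\cap B(y,\ell(y)/4)$ and $i\in I(q)$, at least half by measure therefore have $|x_i|\ge c\ell(y)$. For $|y|\ge2l/\delta$ this gives $J\ge c\,\ell(y)^4|y|^{2\eta-4}$, and (4) follows with $\theta=\eta/2$. For smaller $|y|$, use the Lipschitz bound. ∎

Two consequences will be used repeatedly. First, some square of side $C\sqrt{k/n}$ contains $2k$ agents, so
$$\ell^*:=\max_S\ell\le C(k/n)^{\theta/2}.$$
Second, fix $M$. With constants depending on $M$, we have $\ell\asymp\ell(z)$ on $S\cap B(z,M\ell(z))$, and the discs $B(p_i,M\ell(p_i))$ cover each point of $S$ at most $Ck$ times. This *overlap bound* converts sums over agents into integrals, with each agent accounting for an area of order $\ell^2/k$.

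## VI. Optimality analysis

In view of Lemma III.1, both theorems follow by contradiction from the next statement.

**Proposition VI.1.** Consider a sequence of configurations with $N\to\infty$ that satisfy the hypotheses of Theorem IV.1 with a fixed $A$, or those of Theorem IV.2. Then
$$\mathcal H(P)=(1+o(1))\frac{kZ^2}{2\pi n},\qquad\frac1n\sum_i\delta_{p_i}\rightharpoonup\frac{\sqrt\phi}{Z}\,dq.$$

We first show that, locally, most cells are nearly discs of a common radius. The centroid condition then determines how this radius varies across $S$.

Take points $z$ with $\operatorname{dist}(z,\partial S)/\ell(z)\to\infty$, and rescale so that $z=0$, $\ell(0)=1$ and $\phi(0)=1$. The domains exhaust the plane, and $\phi\to1$ in $C^2_{\rm loc}$ because $\ell^*\to0$. Along a subsequence, $\frac1k\sum_i\delta_{p_i}$ converges vaguely to a measure $\mu$, and $d_k$ and $\ell$ converge locally uniformly. We denote their limits by $d$ and, again, $\ell$. By Section V,
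$$0<\ell(q)\le C(1+|q|)^{1-\theta},$$
and $R_i\asymp|W_i|^{1/2}\asymp\ell(p_i)$ eventually holds for the agents in any compact set.

Define $r_i$ by $\pi r_i^2=|W_i|$, and let $\beta_i=|W_i\triangle B(p_i,r_i)|$. Note that $\beta_i\le2|W_i\triangle B(p_i,r)|$ for every $r$.

**Lemma VI.2.** There are constants $t_0,C$ such that the following holds. Let $t\ge t_0$, and let $\chi\in C_c^\infty(\mathbb R^2)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B_{2t}$. Put $\chi_*(q)=\sup_{B(q,|q|/2)}|\nabla\chi|$. Then
$$\limsup\ \frac1k\sum_{|p_i|\le t}\frac{\beta_i^2}{\ell(p_i)^2}\le C\int\ell^2\chi_*^2\,dq.\tag{7}$$

Choose $t_0$ so large that, by sublinear growth, $\sup_{B(q,C\ell(q))}|\nabla\chi|\le\chi_*(q)$, and $\chi=1$ on $B(p_i,R_i)$ whenever $|p_i|\le t$. The two tests need different proofs.

*Proof under the crowding test.*

*Step 1: limit cells.* The bound $\mathcal E_N\le A$ gives $\mu$ the finite energy required in (F1). Thus circles are $\mu$-null, and $\mu(B(q,d(q)))=1$ for every $q$. With $W(p)=\{q:|q-p|<d(q)\}$, this reads
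$$\int\mathbf 1_{W(p)}(q)\,d\mu(p)=1.\tag{8}$$
Let $E$ be the set of $p\in\operatorname{supp}\mu$ for which $\{q:|q-p|=d(q)\}$ has zero area. It has full $\mu$-measure by Fubini's theorem. If $p_i\to p\in E$, then $|W_i\triangle W(p)|\to0$. Hence (1) and (2) hold for the cells $W(p)$, $p\in E$, with $\phi=1$.

These cells are star-shaped. Their radial functions satisfy $\rho_p(\omega)\asymp\ell(p)$, by the first paragraph of the proof of Lemma V.1. We write $e=(\cos\omega,\sin\omega)$.

*Step 2: $\rho_p\in H^1$.* By (F1) and (F2), for $\mu$-almost every $p$ and each coordinate axis there are points $p_m=p+b_m\tau_m\in E$ with $b_m\downarrow0$ and $\tau_m\to\tau$, where $\tau$ is a unit vector on that axis. Let $h(q)=d(q)-|q-p|$. This function is nonincreasing along rays from $p$. The set $W(p)\triangle W(p_m)$ consists of the points where $h$ lies between $0$ and $-b_m(e\cdot\tau+o(1))$. If $L_m$ is the bisector of $p$ and $p_m$, then (2) gives
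$$\frac1{b_m}\int_{W(p)\triangle W(p_m)}\operatorname{dist}(q,L_m)\,dq\to|W(p)|.\tag{9}$$

In either sector where $|e\cdot\tau|>1/2$, one of the shells $\{0<\pm h<b_m/3\}$ therefore has area $O(b_m)$. Let $\sigma_m(\omega)$ be its length along the ray in direction $\omega$. Let $\rho^m(\omega)$ be the radius at which $h$ reaches a given level, averaged over the levels of the shell.

Since $|\nabla d|\le1$, we have $|\nabla h|^2\le-2e\cdot\nabla h$ almost everywhere. Cauchy–Schwarz along the ray gives
$$|\partial_\omega\rho^m|^2\le\frac C{b_m^2}\Big(\int_{\rm shell}|\nabla h|\Big)^2\le\frac{C\sigma_m(\omega)}{b_m},$$
with constants depending on $p$. So $\rho^m$ is bounded in $H^1$ and tends to $\rho_p$ almost everywhere. The four sectors cover all directions. Hence $\rho_p\in H^1$, and we use its continuous representative.

*Step 3: $d$ is differentiable at almost every boundary point.* We show that the image of $d\mu(p)\,d\omega$ under $q(p,\omega)=p+\rho_p(\omega)e$ is absolutely continuous. The argument follows Kaufman's energy proof of the projection theorem [15, Ch. 9].

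For an integer $\Lambda$, keep only the pairs $(p,\omega)$ such that $|\rho_p(\omega')-\rho_p(\omega)|\le\Lambda|\omega'-\omega|$ for all $\omega'$. Also restrict $p$ to a square that is small in terms of $\Lambda$ and the local value of $\ell$. Countably many such pieces cover almost all pairs. Constants in this step depend on the piece.

Suppose two pairs in a piece satisfy $|q(p,\omega)-q(p',\omega')|\le\epsilon$, and put $b=p'-p$. The point $q(p,\omega)$ is then equidistant from $p$ and $p'$ up to $2\epsilon$, so
$$\Big|\,e\cdot\frac b{|b|}-\frac{|b|}{2\rho_p(\omega)}\Big|\le\frac{C\epsilon}{|b|}.$$
On the piece, the second term is small and has a small Lipschitz constant in $\omega$. So $\omega$ is confined to a set of measure $C\epsilon/|b|$. Given $\omega$, the angle $\omega'$ is confined to an interval of length $C\epsilon$.

By finiteness of the energy, the image $\nu$ of the piece satisfies $\nu\otimes\nu\{|q-q'|\le\epsilon\}\le C\epsilon^2$. Its mollifications are bounded in $L^2$, so $\nu$ is absolutely continuous. By Rademacher's theorem, $g=\nabla d(q(p,\omega))$ exists for almost every $(p,\omega)$.

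*Step 4: the estimate.* Put $a=1-e\cdot g\ge0$ and $\rho=\rho_p(\omega)$. Along the ray, $h$ has slope $-a$ at radius $\rho$. So the ray meets $W(p)\triangle W(p_m)$ in a length of at least $b_m|e\cdot\tau|/(a+o(1))$. Fatou's lemma in (9) gives $\int\rho^2(e\cdot\tau)^2a^{-1}d\omega\le|W(p)|$. Adding the two axes,
$$\int\frac{\rho^2}a\,d\omega\le\int\rho^2\,d\omega,\qquad\text{that is,}\qquad\int\frac{\rho^2}a\,e\cdot g\,d\omega\le0.\tag{10}$$

Differentiating $\rho=d(p+\rho e)$ gives $a\rho'=\rho\,g\cdot e^\perp$. The outward normal element of $\partial W(p)$ is therefore $\rho(e-g)a^{-1}d\omega$. By (8) and the divergence theorem,
$$\iint Y(q)\cdot\frac{\rho(e-g)}a\,d\omega\,d\mu=0$$
for smooth compactly supported fields $Y$. By (10), the left side defines a locally finite vector measure, so the identity extends to bounded Borel $Y$ of compact support.

Take $Y=\chi^2d\,\nabla d$, and write $dm=\rho^2a^{-1}d\omega\,d\mu$. With (10) we get
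$$\int\chi(q)^2|g|^2dm=\int\chi(q)^2\,e\cdot g\,dm\le\int\big(\chi(q)^2-\chi(p)^2\big)\,e\cdot g\,dm.$$
Young's inequality, (10) and the overlap bound now give
$$\int\chi(q)^2|g|^2dm\le6\int(\chi(q)-\chi(p))^2dm\le C\int\ell^2\chi_*^2.$$
Finally,
$$(\operatorname{osc}\rho_p^2)^2\le\Big(2\int\frac{\rho^2|g|}a\,d\omega\Big)^2\le C\ell(p)^2\int\frac{\rho^2|g|^2}a\,d\omega,$$
and $\limsup\beta_i\le C\operatorname{osc}\rho_p^2$ when $p_i\to p\in E$. This proves (7). ∎

*Proof under the displacement test.*

Let $s=\min(N/2,\sqrt k)/k$, so that $s\to0$ and $ks\to\infty$. Move each agent to $p_i'=p_i+\chi(p_i)\xi_i$, where the $\xi_i$ are independent and uniform in $B_s$. Eventually these moves are admissible, so they cannot lower the cost. By (5), they change $f$ only inside a fixed disc $\Omega\supset\operatorname{supp}\chi$.

*Step 1: independence costs $O(s)$.* Fix $y\in\Omega$. Let $X_i=|y-p_i'|$, and let $X$ be the $k$th smallest of these. Let $\tau=\tau(y)$ be the least number with $\sum_i\mathbb P(X_i\le\tau)\ge k$. Put $\iota_i=\mathbf 1\{X_i<\tau\}$, except that unmoved agents with $X_i=\tau$ receive constants in $[0,1]$, chosen so that $\sum_i\mathbb E\iota_i=k$. The sum of the $k$ smallest $X_i^2$ equals $kX^2-\sum_i(X^2-X_i^2)_+$. This is at most
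$$k\tau^2-\sum_i(\tau^2-X_i^2)_++(X^2-\tau^2)\Big(k-\sum_i\iota_i\Big).\tag{11}$$
The last term has mean $\sum_i\operatorname{Cov}(X^2,-\iota_i)$.

Let $F$ be the distribution function of $X_i$ for a moved agent. By the Brunn–Minkowski inequality, $\sqrt F$ is concave where it is positive. It rises from $0$ to $1$ within an interval of length $2s$, so $F(1-F)\le2sF'$. Condition on the other agents and apply Hoeffding's covariance identity:
$$\operatorname{Cov}(X^2,-\iota_i)=\mathbb E\int\partial_i(X^2)\big|_{X_i=x}\big[F(\min(x,\tau))-F(x)F(\tau)\big]dx\le2s\,\mathbb E\,\partial_i(X^2).$$
Here we used that the bracket is at most $F(x)(1-F(x))$. Almost surely, the derivatives $\partial_i(X^2)$ over the moved agents sum to at most $2X$. So the last term of (11) has mean $O(s)$.

*Step 2: a common displacement.* The mean of the other terms of (11) depends only on the marginal laws. We may therefore replace every $\xi_i$ by the same $\xi$. Substitute $y=\Phi(q)=q+\chi(q)\xi$, whose Jacobian is $1+\nabla\chi\cdot\xi$. With $c_i=|\Phi(q)-\Phi(p_i)|^2$ and $T=\tau(\Phi(q))^2$,
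$$kT-\sum_i(T-c_i)_+=\sum_{i\in I(q)}c_i-\sum_i\Delta_i(q),$$
where $\Delta_i=(c_i-T)_+$ on $W_i$ and $\Delta_i=(T-c_i)_+$ elsewhere. Terms odd in $\xi$ have mean zero, so on $W_i\cap\Omega$,
$$\mathbb E\big[c_i\,(1+\nabla\chi\cdot\xi)\,\phi(\Phi(q))\big]\le|x_i|^2\phi(q)+Cs^2\ell^2\chi_*^2+o(s^2).$$
Put $D_i=\int_\Omega\mathbb E\Delta_i$. Since the expected cost does not fall,
$$\frac1{ks^2}\sum_iD_i\le C\int\ell^2\chi_*^2+o(1)+O\Big(\frac1{ks}\Big).\tag{12}$$

*Step 3: $D_i$ controls $\beta_i$.* Let $|p_i|\le t$. Use complex coordinates centered at $p_i$, and drop the index $i$. Suppose $q\in W$, $q'\notin W$, $|q'|\le|q|$ and $|q-q'|\le s$. The discs $B(q,s)$ and $B(q',s)$ share at least a third of their area. Comparing the two terms at each shared point gives
$$\mathbb E\Delta(q)+\mathbb E\Delta(q')\ge\tfrac13(|q|^2-|q'|^2).$$

Fix $|\vartheta|\le\pi$ and $0<\lambda\le1$. Let $m=\lceil4R/s\rceil$ and $Gq=e^{(-\lambda+\mathrm i\vartheta)/m}q$, and write $\nu(U)=\int_U|q|^2dq$. Integrating the last inequality with $q'=Gq$ gives $\nu(GW\setminus W)\le CmD/\lambda$. Since $G$ decreases $\nu$, it follows that $\nu(G^mW\setminus W)\le Cm^2D/\lambda$.

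As $W$ is star-shaped, $G^mW$ is contained in $e^{\mathrm i\vartheta}W$ and omits at most a fraction $4\lambda$ of its $\nu$-measure. Hence
$$\int|\rho(\omega+\vartheta)^4-\rho(\omega)^4|\,d\omega\le C\Big(\lambda R^4+\frac{R^2D}{\lambda s^2}\Big),$$
where $\rho$ is the radial function of $W$. The inequality is trivial for $\lambda>1$. Optimize in $\lambda$ and average in $\vartheta$. If $r^4$ is the mean of $\rho^4$, this gives $\int|\rho^4-r^4|\le CR^3\sqrt D/s$. Since $r\ge cR$, we get $\beta\le CR\sqrt D/s$. Together with (12), this proves (7). ∎

**Lemma VI.3.** Along a further subsequence, there is $r_0\asymp1$ such that for every $t$,
$$\frac1k\sum_{|p_i|\le t}|W_i\triangle B(p_i,r_0)|\to0.$$

*Proof.* We first show that $\Theta(t)=t^{-2}\int_{B_t}\ell^2$ is bounded. Let $J_i=\int_{W_i}|x_i|^2\asymp\ell(p_i)^4$, and pass to a vague limit $J$ of $\frac1k\sum_iJ_i\delta_{p_i}$. Choose a smooth $\zeta\ge0$ that equals $1$ on $B_1$ and is supported in $B_2$. Put $\Gamma(t)=t^{-2}\int\zeta(p/t)\,dJ$. Every point $q$ has $2k$ agents within distance $\ell(q)$, so $\Theta(t)\le C\Gamma(2t)$ for large $t$.

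Let $v(q)=q\,\zeta(q/t)$. Since $\int\operatorname{div}(fv)=0$,
$$\sum_i\int_{W_i}\big(|x_i|^2\operatorname{div}v+2x_i\cdot v\big)=0.$$
Expand $v$ about $p_i$. By (1), $\int_{W_i}x_i=o(1)$, and we have $\int_{W_i}x_ix_i^\top=\frac12J_i\,\mathrm{Id}+O(R_i^2\beta_i)$. For large $t$ this yields
$$|t\,\Gamma'(t)|=\frac1{t^2}\Big|\int\operatorname{div}v\,dJ\Big|\le\frac C{t^2}\limsup\frac1k\sum_{|p_i|\le3t}\Big(R_i^2\beta_i+\frac{R_i^5}t\Big).$$
In this sum $R_i\le Ct^{1-\theta}$. In the limit, $\frac1k\sum R_i^4\le Ct^2\Theta(4t)$ by the overlap bound, and $\frac1k\sum\beta_i^2/R_i^2\le C\Theta(Ct)$ by (7). Cauchy–Schwarz gives
$$|t\,\Gamma'(t)|\le Ct^{-\theta}\,\Theta(Ct).$$
Thus $\Theta=O(t^a)$ implies $\Theta=O(1+t^{a-\theta/2})$. Starting from $a=2$, finitely many repetitions show that $\Theta$ is bounded.

Now use the logarithmic cutoff in (7). Take $\chi=1$ on $B_T$, $\chi=0$ outside $B_{T^2}$, and $|\nabla\chi|\le2/(|q|\log T)$. The right side of (7) is $O(1/\log T)$. Hence $\frac1k\sum_{|p_i|\le t}\beta_i\to0$ for every $t$.

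It remains to compare the radii. Let $\Pi$ be a vague limit of $\frac1k\sum_i\delta_{(p_i,r_i)}$. Then $\int\mathbf 1_{B(p,r)}\,d\Pi=1$ almost everywhere. We have $d_k\ge|x_i|$ on $W_i$ and $d_k\le|x_i|$ off it. So $d=r$ on $\partial B(p,r)$ for every $(p,r)\in\operatorname{supp}\Pi$. For a Lipschitz function $\psi$ and a test field $v$, the divergence theorem gives
$$\int\psi(r)\int_{B(p,r)}\operatorname{div}v\ d\Pi=\int\!\!\int_{B(p,r)}\operatorname{div}(\psi(d)v)\ d\Pi=\int\operatorname{div}(\psi(d)v)=0.$$
Therefore $\int\psi(r)\mathbf 1_{B(p,r)}\,d\Pi$ is constant almost everywhere.

Suppose the support contains radii $r'<r''$. Choose $\psi\ge0$, positive at $r'$ and supported below $r''$. It follows that the closed discs of the support with radius less than $r''$ cover the plane. One of them contains a point of a circle of the support with radius $r''$, and it cannot contain that whole circle. The two circles then meet, and $d$ takes two values at one point. Hence the support has a single radius $r_0$. The agents near the origin show that $r_0\asymp1$. ∎

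**Proof of Proposition VI.1.** Return to the original coordinates. Let $S'$ be $S$ shrunk about a fixed interior point by the factor $1-\ell^*\log(1/\ell^*)$. Let $r(z)^2$ be the mean of $|W_i|/\pi$ over the $2k$ agents nearest to $z$. Put
$$U_i=B(p_i,r(p_i)),\qquad\epsilon_i=|W_i\triangle U_i|/|U_i|,\qquad u=r^2\sqrt\phi.$$
Lemma VI.3 applies to every sequence of points of $S'$. So for each fixed $M$, uniformly in $z\in S'$,
$$r(z)\asymp\ell(z),\qquad\sup_{B(z,M\ell(z))}\Big|\frac r{r(z)}-1\Big|\to0,\qquad\frac1k\sum_{|p_i-z|\le M\ell(z)}\epsilon_i\to0.\tag{13}$$

*Step 1: $u$ has small mean oscillation.* Transfer a fixed triangulation of $S$ to $S'$, and repeatedly cut each triangle into four similar ones. We claim that there is $\kappa\to0$ such that
$$|u-u_Q|_Q\le\kappa\,u_Q\tag{14}$$
for $Q=S'$ and for all these triangles. If $\operatorname{diam}Q\le\ell(z)$ for some $z\in Q$, this follows from (13).

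Otherwise, let $v\in W_0^{1,4}(Q)$. From $\int\operatorname{div}(f\phi v)=0$ and (1),
$$\sum_i\int_{W_i}\Big[\phi\operatorname{div}\big(|x_i|^2(v-v(p_i))\big)+|x_i|^2\,v\cdot\nabla\phi\Big]=0.\tag{15}$$
On the disc $U_i$ we have exactly
$$\int_{U_i}\operatorname{div}\big(|x_i|^2(v-v(p_i))\big)=r(p_i)^2\int_{U_i}\operatorname{div}v,\qquad\int_{U_i}|x_i|^2=\tfrac12r(p_i)^2|U_i|.$$
In the $i$th term of (15), replace $W_i$ by $U_i$, and freeze the factors $\phi$ and $v\cdot\nabla\phi$ at $p_i$. Apply the two identities and then undo the replacements. The term becomes
$$\int_{W_i}r^2\big(\phi\operatorname{div}v+\tfrac12v\cdot\nabla\phi\big)=\int_{W_i}u\operatorname{div}(\sqrt\phi\,v).$$
Let $U_i^*=B(p_i,C\ell(p_i))\supset W_i\cup U_i$. Morrey's inequality gives $|v-v(p_i)|\le C\ell(p_i)^{1/2}\|Dv\|_{L^4(U_i^*)}$ on $U_i^*$. By Hölder's inequality and (13), the error made is at most
$$C\big(\epsilon_i^{3/4}+o(1)\big)\,\ell(p_i)^{7/2}\,\|v\|_{W^{1,4}(U_i^*)}.$$

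Only agents whose disc $U_i^*$ meets $Q$ contribute. For these, the doubled disc meets $Q$ in an area of at least $c\ell(p_i)^2$. So (13) and the overlap bound give
$$\frac1k\sum_i(\epsilon_i+o(1))\,\ell(p_i)^{14/3}\le o(1)\int_Qu^{4/3}.$$
Sum the errors using Hölder's inequality and the overlap bound, and put $V=\sqrt\phi\,v$. We obtain
$$\Big|\int_Qu\operatorname{div}V\Big|\le o(1)\,\|u\|_{L^{4/3}(Q)}\|DV\|_{L^4(Q)}.$$
By (F3), $\|u-u_Q\|_{L^{4/3}(Q)}\le o(1)\|u\|_{L^{4/3}(Q)}$. This implies (14).

*Step 2: $u$ and $1/u$ are nearly constant.* We use a stopping-time argument of Gurov–Reshetnyak type. Let $m$ be the supremum of $(u_Q/u)_Q$ over all the triangles. It is finite for each configuration.

By (14), passing to a subtriangle of the next generation changes the mean by a factor in $[1-4\kappa,1+4\kappa]$. The maximal subtriangles of $Q$ with mean below $u_Q/2$ thus have mean at least $u_Q/4$, and their total area is at most $2\kappa|Q|$. Outside them, $u\ge u_Q/2$ almost everywhere, so $u_Q/u\le1+2|u-u_Q|/u_Q$. Therefore $m\le1+2\kappa+8\kappa m$, which gives $m\le1+o(1)$. With $\bar u=u_{S'}$, it follows that
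$$\int_{S'}\Big(\Big|\frac u{\bar u}-1\Big|+\Big|\frac{\bar u}u-1\Big|\Big)\to0.\tag{16}$$

*Step 3: the boundary layer is negligible.* A point $z\in S'$ lies in a triangle of diameter at most $\ell(z)$ after $O(\log(1/\ell(z)))$ generations. By (13) and (14), $\bar u=\ell(z)^{2+o(1)}$ uniformly on $S'$.

Every point of $S$ is within $C\ell^*\log(1/\ell^*)$ of $S'$. Apply (4) with $y$ a maximum point of $\ell$ and $z\in S'$ nearby. This gives $\bar u=(\ell^*)^{2+o(1)}$. Apply it again with $z\in S$ arbitrary and $y\in S'$ nearby. This gives $\ell=(\ell^*)^{1+o(1)}$ throughout $S$.

The cells not contained in $S'$ lie in a layer of area $(\ell^*)^{1+o(1)}$. They therefore belong to $o(k/\bar u)$ agents and contribute $o(\bar u)$ to the cost.

*Step 4: counting.* For each remaining agent and each continuous function $\psi$,
$$\psi(p_i)=\int_{W_i}\frac\psi{\pi r^2}+O(\epsilon_i)+o(1),$$
$$\int_{W_i}|x_i|^2\phi=\int_{W_i}\frac{r^2\phi}2+\big(O(\epsilon_i)+o(1)\big)\ell(p_i)^4.$$
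Sum these, using $\sum_i\mathbf 1_{W_i}=k$, (13) and (16). The result is
$$\frac1k\sum_i\psi(p_i)=\frac1{\pi\bar u}\Big(\int_S\psi\sqrt\phi+o(1)\Big),\qquad\mathcal H(P)=\frac{\bar u}2\,(Z+o(1)).$$
Taking $\psi=1$ gives $\bar u=(1+o(1))kZ/(\pi n)$, and both claims follow. ∎

## VII. A suboptimal local minimum

On a flat torus, neither the exponent $\alpha=1$ in the crowding test nor stability under infinitesimal displacements guarantees near-optimality.

Let $h=\sqrt3/2$, and let $\Lambda$ be the lattice generated by $(1,0)$ and $(\frac12,h)$. On the torus $\mathbb R^2/m\Lambda$, with $m\ge5$, place $n=km^2$ agents on the $k$ copies $\Lambda+(j/k,0)$, $0\le j<k$. They are evenly spaced along parallel lines, and $\mathcal E_N\asymp\log N$ for $2\le N\le k$.

**Proposition VII.1.** For $\phi\equiv1$ this configuration is centroidal, and
$$\mathcal H=\frac{5\pi}{9\sqrt3}\cdot\frac{kZ^2}{2\pi n}>1.007\,\frac{kZ^2}{2\pi n}.$$
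For each $k$ and $m$ there are smooth densities, arbitrarily close to $1$ in $C^2$, for which it is a strict local minimizer.

Agents spread evenly over the torus have cost $(1+o(1))kZ^2/(2\pi n)$ as $k\to\infty$. The gap therefore persists however large $k$ and $n/k$ are.

*Proof.* By symmetry, consider a point at height $y\in[0,h/2]$. Let $\xi\in[0,\frac12]$ be its horizontal distance to the nearest point of a given copy in the row at height $0$. Its two smallest squared distances to that copy are, in some order,
$$\xi^2+y^2\qquad\text{and}\qquad\min\big\{(1-\xi)^2+y^2,\ (\tfrac12-\xi)^2+(h-y)^2\big\}.$$
The first increases with $\xi$ and the second decreases. So the nearest point of any copy is no farther away than the second nearest point of any other. Almost everywhere, the $k$ nearest agents are thus one from each copy, and every dominant cell is a regular hexagon centered at its agent. The second moment of such a hexagon is $5/(18\sqrt3)$ times its squared area, which gives the cost.

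At distinct positions, $W_i$ is a Boolean combination of half-planes with distinct boundary lines. The gradient $-\frac2k\int_{W_i}x_i\phi$ is therefore $C^1$, and
$$\frac k2\,\mathcal H''[v]=\sum_iM_i|v_i|^2-\sum_{\text{edges }ij}\int\frac{(x_i\cdot v_i-x_j\cdot v_j)^2}{|p_i-p_j|}\,\phi\,dl.$$
Here the edges are those of the hexagons. So the Hessian is a direct sum of first-order Hessians, one for each copy.

Let $w_\parallel$ and $w_\perp$ be the components of $v_i-v_j$ along and across $p_i-p_j$. For $\phi\equiv1$, the block of one copy is
$$\frac1{4\sqrt3}\sum_{\rm edges}\big(w_\parallel^2-\tfrac19w_\perp^2\big).$$
Interpolate $v$ on each lattice triangle as $\text{const}+az+b\bar z$. Summing over its three sides,
$$\sum w_\parallel^2=3(\operatorname{Re}a)^2+\tfrac32|b|^2,\qquad\sum w_\perp^2=3(\operatorname{Im}a)^2+\tfrac32|b|^2.$$
The Jacobian $|a|^2-|b|^2$ has mean zero on the torus. Hence $\sum w_\perp^2\le3\sum w_\parallel^2$ over all edges. The block is positive semidefinite, and its kernel consists of translations.

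Now take $\phi=1+\kappa\psi$, where $\psi(q)=\pm\cos(4\pi kq_1)\pm\cos(2\pi q_2/h)$. This function is even and is unchanged by translating any agent to the origin, so the configuration stays centroidal. Translating one copy by $z$, its first-order cost is
$$\text{const}\pm\kappa a_1\cos(4\pi kz_1)\pm\kappa a_2\cos(2\pi z_2/h),$$
where $a_1,a_2$ are the corresponding Fourier coefficients of $\operatorname{dist}(\cdot,\Lambda)^2$. The Laplacian of this function is $4$ minus twice the length measure on the hexagon edges. To see that $a_1,a_2\ne0$, it suffices to integrate the two cosines over those edges.

The first cosine equals $1$ on the vertical edges and has mean zero on the others. For the second, the edge length projects onto $q_2$ modulo $h$ with density $1$ on $[-h/3,h/3]$ and density $4$ on $[h/3,2h/3]$. That integral is negative.

Choose the signs so that $z=0$ is a nondegenerate minimum. The perturbation is then positive definite on the kernel of the unperturbed Hessian. Hence the full Hessian is positive definite for all small $\kappa>0$. ∎

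## VIII. Conclusions

This paper gave two local tests that certify global near-optimality in planar $k$-order coverage when $k$ and $n/k$ are large. The crowding test applies directly to equilibria of existing centroid algorithms and needs no second-order information. The displacement test leads to a perturbed algorithm that almost surely reaches a near-optimal cost from every initial configuration.

Several questions remain open. The analysis gives no explicit value of $N$, no rate for Algorithm 1, and no guarantee for small $k$. Global minimizers pass the displacement test, but we have not shown that they pass the crowding test. The example of Section VII is periodic, and we do not know whether such local minima occur for a fixed density on a polygon. We also do not know whether displacements much smaller than $\ell/k$ would suffice.
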